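# How Many Modes Does a Reshaped Tensor Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A reshaped tensor nuclear norm merges the modes of a tensor into $M$ groups before taking the nuclear norm. We ask how well the best such reshaping can represent the original norm, for tensors of arbitrary order and dimensions. We prove that the worst-case error is $M^{-1/2+o(1)}$, both for the spectral norm and for the nuclear norm ball. The best previous rate was $O(M^{-1/4})$, obtained by grouping the modes at random. We also show that no rule that ignores the tensor can improve the exponent $1/4$ for the spectral norm. Finally, every tensor of CP rank $r\ge2$ has a reshaping with at most $2r-2$ modes and the same rank, and $r$ modes can be necessary.

**Keywords** Tensor nuclear norm, Spectral norm, Reshaping, CP rank

## 1 Introduction

Higher order tensors are often reshaped before they are regularized. The square norm [9] keeps two modes, whereas the tensor nuclear norm [5] keeps all of them. Wimalawarne and Mamitsuka [12] connected these extremes through reshaped tensor nuclear norms, which keep any number $M$ of modes. They compared these norms by bounding Rademacher complexities, and they noted that the effect of reshaping on the CP rank is not understood.

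Their construction raises a basic question: how large must $M$ be before further modes add almost nothing? A badly chosen merge of two modes can change the norms by an unbounded factor. The question therefore concerns the best reshaping of a given tensor.

In this paper, we show that $\varepsilon^{-2+o(1)}$ modes are necessary and sufficient for accuracy $\varepsilon$, regardless of the original order and dimensions. This improves the bound $O(\varepsilon^{-4})$ that follows from recent work of Bao, Helsen and Nguyen [3]. For the spectral norm, the improvement is possible only if the reshaping is adapted to the tensor. We also determine, within a factor of two, the number of modes needed to preserve the CP rank.

Our notation is as follows. Tensors lie in $H_1\otimes\cdots\otimes H_K$, where the $H_i$ are finite-dimensional real or complex Hilbert spaces. Inner products are linear in the second argument, and $H_B=\bigotimes_{i\in B}H_i$. For a partition $\pi$ of $\{1,\dots,K\}$, the reshaped tensor $\mathcal X_\pi$ has one mode $H_B$ for each of the $|\pi|$ blocks $B$. A *$\pi$-atom* is a tensor $a=\bigotimes_{B\in\pi}a_B$ with unit factors. The spectral norm is $\|\mathcal Y_\pi\|_{\rm op}=\max_a|\langle a,\mathcal Y\rangle|$. Its dual is the nuclear norm $\|\mathcal X_\pi\|_*$, whose unit ball is the convex hull of the $\pi$-atoms. We omit $\pi$ when all blocks are singletons. The letter $C$ denotes absolute constants.

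## 2 Review of Norms and Ranks under Reshaping

Merging modes enlarges the set of atoms, so

$$\|\mathcal Y\|_{\rm op}\le\|\mathcal Y_\pi\|_{\rm op},\qquad \|\mathcal X_\pi\|_*\le\|\mathcal X\|_*,\qquad \mathrm{Rank}(\mathcal X_\pi)\le \mathrm{Rank}(\mathcal X).$$

Reverse norm inequalities were proved by Hu [7] for matrix unfoldings and by Wang et al. [11] for general partitions. They concern a prescribed reshaping, and their factors grow with the dimensions.

The closest result to ours comes from quantum property testing. Using the two-copy product test of Harrow and Montanaro [6], Bao, Helsen and Nguyen [3, Lemma 3.3] proved the following. If the modes of a complex tensor with $\|\mathcal Y\|_{\rm F}=1$ are assigned independently and uniformly to $M$ blocks, then

$$\mathbb E\,\|\mathcal Y_\pi\|_{\rm op}^4\le\|\mathcal Y\|_{\rm op}^4+3/M. \tag{1}$$

The discovery that a bounded number of modes suffices is thus theirs. Their result also covers mixed quantum states, for which it preserves the maximal fidelity with a product state to accuracy $\eta$ using $O(\eta^{-2})$ blocks.

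For the CP rank, reshaping is a standard way to compute decompositions [10] and to certify their uniqueness [4,8]. Such certificates require independence conditions on the factors. Our rank theorem applies to every tensor, and its proof uses the splitting theorem of Lovitz and Petrov [8].

## 3 Problem Formulation: Reshaping with a Budget of Modes

### 3.1 Reshaping Errors

**Definition 1** (Reshaping errors) Taking suprema over all orders and dimensions, let

$$\alpha(M)=\sup_{\|\mathcal Y\|_{\rm F}=1}\ \min_{|\pi|\le M}\big(\|\mathcal Y_\pi\|_{\rm op}-\|\mathcal Y\|_{\rm op}\big),$$

$$\nu(M)=\sup\Big\{\min_{\|\mathcal X'\|_*\le1}\|\mathcal X-\mathcal X'\|_{\rm F}\ :\ \|\mathcal X_\pi\|_*\le1\text{ whenever }|\pi|\le M\Big\}.$$

Thus $\nu(M)$ is the Hausdorff distance between the tensor nuclear norm ball and the intersection of all reshaped balls with at most $M$ modes. We call a random partition *oblivious* if its distribution depends only on the shape of the tensor.

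### 3.2 Completion Models

Let $\Omega$ extract the observed entries of $\mathcal X$. The reshaped completion model of [12] is

$$\min_{\mathcal W}\tfrac12\|\Omega(\mathcal X-\mathcal W)\|_2^2\quad\text{s.t.}\quad\|\mathcal W_\pi\|_*\le\lambda. \tag{2}$$

We write $\widehat{\mathcal W}^{\pi}$ for a solution, and $\widehat{\mathcal W}$ for a solution without reshaping.

## 4 Theory

All theorems hold over both $\mathbb R$ and $\mathbb C$, and are proved in the appendices. We begin with the upper bound.

**Theorem 1** *Let $M\ge2$ and $\varepsilon_M=C(\log M)^3/\sqrt M$. Every tensor $\mathcal Y$ has a reshaping with $|\pi|\le M$ and*

$$\|\mathcal Y_\pi\|_{\rm op}^2\le\|\mathcal Y\|_{\rm op}^2+\varepsilon_M^2\|\mathcal Y\|_{\rm F}^2 .$$

*Any one prescribed mode can be left unmerged. In particular, $\alpha(M)\le\varepsilon_M$.*

The fourth powers in (1) come from using two copies of the tensor. Our proof uses one copy. If many different merges all increased the norm, then atoms witnessing these increases would form nearly orthogonal clusters, each close to a rank-one tensor in all but a few modes. A Bessel inequality shows that $\mathcal Y$ has too little Frobenius norm to support all these increases.

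Duality transfers the bound to the nuclear norm.

**Theorem 2** *(a) We have $\nu(M)\le\alpha(M)$. Hence, if $t=\max_{|\pi|\le M}\|\mathcal X_\pi\|_*$, there is a tensor $\mathcal X'$ with*

$$\|\mathcal X'\|_*\le t\le\|\mathcal X\|_*,\qquad\|\mathcal X-\mathcal X'\|_{\rm F}\le\varepsilon_Mt .$$

*(b) For all $\mathcal X,\Omega,\lambda$ in (2), there is a reshaping with $|\pi|\le M$ and*

$$\|\Omega(\widehat{\mathcal W}^{\pi}-\widehat{\mathcal W})\|_2^2\le\varepsilon_M\lambda\,\|\Omega(\mathcal X-\widehat{\mathcal W})\|_2 .$$

The next theorem shows that the exponents in Theorem 1 and Theorem 2(a) are optimal, and that oblivious reshapings fall short of the former.

**Theorem 3** *Let $M$ be sufficiently large, and let $g_M=\exp(-C\sqrt{\log M\log\log M})$.*

*(a) We have $\alpha(M)\ge\nu(M)\ge g_MM^{-1/2}$.*

*(b) There is a shape with $2M$ modes such that, for every distribution on partitions with $|\pi|\le M$, some tensor with $\|\mathcal Y\|_{\rm F}=1$ satisfies*

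$$\mathbb P\big(\|\mathcal Y_\pi\|_{\rm op}-\|\mathcal Y\|_{\rm op}\ge g_MM^{-1/4}\big)\ge\tfrac12 .$$

Table 1: Number of modes needed for accuracy $\varepsilon$. The bounds from [3] are for complex tensors.

| Quantity | From [3] | This paper |
|---|---|---|
| Spectral norm, best reshaping | $O(\varepsilon^{-4})$ | $\varepsilon^{-2+o(1)}$, necessary and sufficient |
| Nuclear norm ball | $O(\varepsilon^{-4})$, by duality | $\varepsilon^{-2+o(1)}$, necessary and sufficient |
| Spectral norm, oblivious reshaping | $O(\varepsilon^{-4})$ | $\varepsilon^{-4+o(1)}$ necessary |

Theorem 1 also improves the mixed-state result of [3]. Apply it to a purification of the state, leaving the purifying mode unmerged. The squared spectral norms are then the maximal fidelities with product states and with block-product states. Hence $O(\eta^{-1}\log^6(2/\eta))$ blocks preserve the fidelity to accuracy $\eta$, in place of $O(\eta^{-2})$. By Theorem 3(a), this exponent is optimal even for pure states.

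The CP rank can be preserved exactly.

**Theorem 4** *Every tensor of CP rank $r\ge2$ has a reshaping with at most $2r-2$ modes and CP rank $r$. For every $r\geq 2$, some tensor of rank $r$ loses rank under every reshaping with fewer than $r$ modes.*

### 4.1 Consequences for Choosing a Reshaping

Let $s=\|\mathcal Y\|_{\rm F}^2/\|\mathcal Y\|_{\rm op}^2$ be the stable rank. For a fixed relative accuracy in the spectral norm, Theorem 1 needs $O(s\log^6(2s))$ modes, whereas (1) needs $O(s^2)$. So for both the stable rank and the CP rank, a number of modes nearly linear in the rank is enough.

The maximum in Theorem 2(a) cannot be replaced by the reshaped latent norm of [12], which is at most the minimum of its constituent norms. Consider the tensor product of the matrix $I_d/\sqrt d$ with any number of unit vectors. Its latent norm is $1$ as soon as one constituent merges the first two modes. Its distance from the nuclear norm ball is nevertheless $1-d^{-1/2}$.

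## 5 Conclusions

We determined the optimal exponent for representing the spectral norm and the nuclear norm ball by reshapings with few modes, and we separated adaptive from oblivious reshaping. The results are asymptotic, with large constants, and we give no efficient algorithm for finding the reshaping in Theorem 1. The factor $M^{o(1)}$ between Theorems 1 and 3 and the factor two in Theorem 4 remain open.

## A Duality for Reshaped Norms

In the appendices, an unmarked norm of a vector or tensor is Euclidean.

**Proof of Theorem 2, given Theorem 1:** (a) Suppose that $\|\mathcal X_\pi\|_*\le1$ whenever $|\pi|\le M$. For every $\mathcal Y$,

$$\mathrm{Re}\langle\mathcal Y,\mathcal X\rangle\le\min_{|\pi|\le M}\|\mathcal Y_\pi\|_{\rm op}\le\|\mathcal Y\|_{\rm op}+\alpha(M)\|\mathcal Y\|.$$

The right side is the support function of the sum of the nuclear unit ball and the Euclidean ball of radius $\alpha(M)$. Hence $\mathcal X$ lies in this sum.

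(b) Apply Theorem 1 to $\mathcal Y=\Omega^*\Omega(\mathcal X-\widehat{\mathcal W})$. Optimality of $\widehat{\mathcal W}$ gives $\mathrm{Re}\langle\mathcal Y,\widehat{\mathcal W}\rangle=\lambda\|\mathcal Y\|_{\rm op}$, so

$$\mathrm{Re}\langle\Omega(\mathcal X-\widehat{\mathcal W}),\Omega(\widehat{\mathcal W}^\pi-\widehat{\mathcal W})\rangle\le\lambda(\|\mathcal Y_\pi\|_{\rm op}-\|\mathcal Y\|_{\rm op})\le\lambda\varepsilon_M\|\mathcal Y\|.$$

Since $\widehat{\mathcal W}$ is feasible for (2), we also have $\mathrm{Re}\langle\Omega(\mathcal X-\widehat{\mathcal W}^\pi),\Omega(\widehat{\mathcal W}-\widehat{\mathcal W}^\pi)\rangle\le0$. Adding the two inequalities proves the claim. □

## B Proofs of the Main Results

### B.1 The Upper Bound

A *matching* is a partition into pairs and singletons. Let $a$ be an atom for a matching, and let $e$ be one of its pairs. We write $a_{-e}$ for the product of the other factors, and define the matrix $\mathcal Y(a_{-e})\in H_e$ by

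$$\langle u,\mathcal Y(a_{-e})\rangle=\langle u\otimes a_{-e},\mathcal Y\rangle.$$

A *variant* of $a$ is a tensor $u\otimes a_{-e}$, for some pair $e$ and unit $u\in H_e$. The *marginal* $\rho_i=a_{(i)}a_{(i)}^*$ is the Gram matrix of the mode-$i$ unfolding. It is positive semidefinite with trace one.

The first lemma attributes an increase of the spectral norm to individual pairs.

**Lemma 1** *Let $\gamma>0$, and let $\pi$ be a matching with $\|\mathcal Y_\pi\|_{\rm op}^2>\|\mathcal Y\|_{\rm op}^2+2\gamma$. There is a $\pi$-atom $a$ with $|\langle a,\mathcal Y\rangle|^2\ge\gamma$, and there are unit top eigenvectors $x_i$ of its marginals, with the following properties. For each pair $e=\{i,j\}$, the vectors $x_i,x_j$ form a top singular pair of $v_e=\mathcal Y(a_{-e})$, and*

$$\sum_e\ell_e\ge\gamma,\qquad\text{where }\ \ell_e=\|v_e\|^2-\|v_e\|_{\rm op}^2 .$$

*Proof* Take $\tau\in[0,1]$ and unit vectors $x_1,\dots,x_K$. For each pair $e=\{i,j\}$, take a scalar $\beta_e$ and $D_e\perp x_i\otimes x_j$ with $|\beta_e|^2+\|D_e\|^2=1$, and put

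$$b_e=\beta_e\,x_i\otimes x_j+\sqrt\tau D_e .$$

Let $b$ be the product of the $b_e$ and the unmatched $x_i$. Maximize $|\langle b,\mathcal Y\rangle|^2-\gamma\tau$ over this compact parameter set.

The maximum is $\|\mathcal Y\|_{\rm op}^2$ at $\tau=0$, and exceeds $\|\mathcal Y\|_{\rm op}^2+\gamma$ at $\tau=1$. Hence a global maximizer has $\tau>0$ and, after a change of phase, $c=\langle b,\mathcal Y\rangle\ge\sqrt\gamma$. If $\tau=1$, we choose the parameters so that $x_i,x_j$ is a top singular pair of $b_e$. This does not change $b$.

Write $\mathcal Y(b_{-e})=g_e\,x_i\otimes x_j+r_e$ with $r_e\perp x_i\otimes x_j$. Optimality in $(\beta_e,D_e)$ gives

$$\beta_e=g_e/c,\qquad D_e=\sqrt\tau\,r_e/c,\qquad c^2=(1-\tau)|g_e|^2+\tau\|\mathcal Y(b_{-e})\|^2 .$$

If $\tau<1$, optimality in $x_i,x_j$ shows that they form a top singular pair of $\mathcal Y(b_{-e})$. If $\tau=1$, the same holds because $\mathcal Y(b_{-e})=cb_e$. In both cases they also form a top singular pair of $b_e=(g_e\,x_i\otimes x_j+\tau r_e)/c$.

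The left derivative of the objective in $\tau$ is nonnegative, so

$$\gamma\le\frac c{\sqrt\tau}\sum_e\mathrm{Re}\langle D_e,\mathcal Y(b_{-e})\rangle=\sum_e\|r_e\|^2 .$$

Normalize the factors of $b$ to obtain $a$. Since $0<\|b_e\|\le1$, this multiplies $c$ and each $\mathcal Y(b_{-e})$ by a number at least one. □

The next lemma shows that atoms for disjoint matchings are either close or nearly orthogonal.

**Lemma 2** *Let $a,a'$ be atoms for matchings $\pi,\pi'$ with no common pair. Let their marginals $\rho_i,\rho_i'$ have unit top eigenvectors $x_i,x_i'$, and put $d(a,a')=\sum_i(1-\mathrm{Tr}\,\rho_i\rho_i')$. Then*

$$\sum_i(1-\|\rho_i\|_{\rm op})\le d(a,a'),\qquad\sum_i(1-|\langle x_i,x_i'\rangle|^2)\le3d(a,a'). \tag{3}$$

*Moreover, all variants $\psi$ of $a$ and $\psi'$ of $a'$ satisfy*

$$|\langle\psi,\psi'\rangle|\le\exp\big(-(d(a,a')-6)/12\big). \tag{4}$$

*Proof* The inequalities (3) follow from $\mathrm{Tr}\,\rho_i\rho_i'\le\min(\|\rho_i\|_{\rm op},\|\rho'_i\|_{\rm op})$ and

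$$\mathrm{Tr}\,\rho_i\rho_i'\le|\langle x_i,x_i'\rangle|^2+(1-\|\rho_i\|_{\rm op})+(1-\|\rho_i'\|_{\rm op}).$$

For (4), let $e,e'$ be the replaced pairs. Discard $e$ and the blocks of $\pi$ that meet $e'$. This removes at most six modes. For each remaining block $B$, let $Q_B$ be the projection onto $a_B$, acting on $H_B$. Then $Q_B\psi=\psi$.

Distinct modes of $B$ lie in distinct blocks of $\pi'$. Since $0\preceq\rho_i'\preceq I$,

$$\|Q_B\psi'\|^2=\Big\langle a_B,\Big(\bigotimes_{i\in B}\rho_i'\Big)a_B\Big\rangle\le\min_{i\in B}\mathrm{Tr}\,\rho_i\rho_i'\le\exp\Big(-\frac12\sum_{i\in B}(1-\mathrm{Tr}\,\rho_i\rho_i')\Big).$$

Join two remaining blocks if a pair of $\pi'$ meets both. This graph has maximum degree two, so it is 3-colorable. Some color class contributes at least $(d(a,a')-6)/3$ to $d(a,a')$. Its projections act on disjoint sets of factors of $\psi'$. Taking products over this class gives

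$$|\langle\psi,\psi'\rangle|^2\le\Big\|\prod Q_B\,\psi'\Big\|^2=\prod\|Q_B\psi'\|^2\le\exp\big(-(d(a,a')-6)/6\big).\qquad\square$$

We can now reduce the order by a constant factor.

**Lemma 3** *Let $\mathcal Y$ have $K\ge32$ modes, one of them prescribed, and let $\|\mathcal Y\|=1$. Some matching with at least $K/4$ pairs leaves the prescribed mode unmatched and satisfies*

$$\|\mathcal Y_\pi\|_{\rm op}^2\le\|\mathcal Y\|_{\rm op}^2+C(\log K)^6/K .$$

*Proof* Put

$$T=\lfloor K/16\rfloor,\qquad\Delta=6+60\log K,\qquad R=4\Delta(\log_2K)^2,\qquad\gamma=10^4R^2/T .$$

Suppose that every such matching increases the squared spectral norm by more than $2\gamma$. We derive a contradiction.

*Step 1: matchings with balanced loads.* We construct matchings $\pi_1,\dots,\pi_T$ with no repeated pair. After choosing $\pi_t$, take $a^t,x_i^t,v_{t,e},\ell_{t,e}$ from Lemma 1. Give each pair the weight $q_{t,e}=\ell_{t,e}/\sum_{e'}\ell_{t,e'}$, so that $\ell_{t,e}\ge\gamma q_{t,e}$. The *load* of a mode is the total weight of the pairs chosen so far that contain it.

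Call a mode *available* if it is not prescribed and has load less than one. Before each round the total load is at most $2T-2$, so at least $K-2T$ modes are available. Let $\pi_t$ be a maximal matching of available modes by unused pairs.

Any two available modes left unmatched have been paired before, so there are at most $T$ such modes. Thus $\pi_t$ has at least $(K-3T)/2\ge K/4$ pairs, and Lemma 1 applies. All final loads are at most two.

*Step 2: clusters.* Join distinct indices $t,t'$ when $d(a^t,a^{t'})\le\Delta$. By (4), variants belonging to distinct nonadjacent indices have inner product at most $K^{-5}$ in modulus.

The atoms at isolated indices therefore have a Gram matrix of norm at most two. Each satisfies $|\langle a^t,\mathcal Y\rangle|^2\ge\gamma$, so there are at most $2/\gamma\le T/2$ isolated indices. Delete them.

We apply the standard ball-growing procedure [1] to the remaining graph. Choose a vertex $t_0$ and the smallest radius $k\ge0$ at which the balls around $t_0$ satisfy $|B(k+1)|\le2|B(k)|$. Then $k\le\log_2T$. Keep $B(k)$ as a cluster with center $t_0$, delete $B(k+1)$ from the graph, and repeat. No edge joins two clusters, and their union $U$ has $|U|\ge T/4$.

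For $t$ in the cluster with center $t_0$, let $P_i^t$ be the projection onto $(x_i^{t_0})^\perp$, acting on mode $i$. Put $\theta_{t,i}=\|P_i^tx_i^t\|$ and $N^t=\sum_iP_i^t$. The operators $P_i^t$ and $N^t$ depend only on the cluster.

The quantity $(\sum_i(1-|\langle x_i,x_i'\rangle|^2))^{1/2}$ is the Euclidean distance between the tuples $(x_ix_i^*/\sqrt2)_i$ and $(x'_ix_i'^*/\sqrt2)_i$. The triangle inequality along a path from $t$ to $t_0$, together with (3), gives

$$\sum_i\theta_{t,i}^2\le3\Delta(\log_2K)^2,\qquad\langle a^t,N^ta^t\rangle\le\sum_i\theta_{t,i}^2+\Delta\le R. \tag{5}$$

The second bound uses $\mathrm{Tr}\,P_i^t\rho_i\le\theta_{t,i}^2+1-\|\rho_i\|_{\rm op}$ for the marginals of $a^t$, and the fact that $t$ was not isolated.

Let $\Pi^t$ be the spectral projection of $N^t$ onto $[0,4R]$. We have $2^k\le1+3k/2$ for $k=0,1,2$. Factoring over blocks, every variant $\psi$ of $a^t$ therefore satisfies $\langle\psi,2^{N^t}\psi\rangle\le4\exp(3R/2)$. Consequently,

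$$\|(I-\Pi^t)\psi\|^2\le4\exp(3R/2)\,2^{-4R}\le K^{-10}. \tag{6}$$

*Step 3: a Bessel inequality.* Fix $k\in\{1,2\}$. Consider any family of triples $(t,e,S)$, where $t\in U$, $e$ is a pair of $\pi_t$, and $S\subseteq e$ has size $k$. Suppose that the sets $S$ are distinct. Writing $P_S^t=\prod_{i\in S}P_i^t$, we claim that

$$\sum\|P_S^tv_{t,e}\|^2\le(5R)^k. \tag{7}$$

Omit the zero terms, and associate with each triple the variant

$$\psi=\frac{P_S^tv_{t,e}}{\|P_S^tv_{t,e}\|}\otimes a^t_{-e}.$$

The left side of (7) equals $\sum|\langle\psi,\mathcal Y\rangle|^2$, so it is at most the norm of the Gram matrix of these variants.

Within one cluster, drop the superscripts. We have $P_S\psi=\psi$, and $P_S$ commutes with $\Pi$. Hence every tensor $\mathcal Z$ satisfies

$$\sum|\langle\Pi\psi,\mathcal Z\rangle|^2\le\sum_{|S|=k}\|P_S\Pi\mathcal Z\|^2=\Big\langle\Pi\mathcal Z,\binom Nk\Pi\mathcal Z\Big\rangle\le(4R)^k\|\mathcal Z\|^2 .$$

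So the vectors $\Pi\psi$ from one cluster have a Gram matrix of norm at most $(4R)^k$. By (6) and the separation of the clusters, the full Gram matrix differs from the direct sum of these matrices by at most $K^{-5}$ in each entry. It has at most $K^2$ rows, so its norm is at most $(4R)^k+1$. This proves (7).

*Step 4: the contradiction.* Let $\mu_j$ be the maximum of $\|P_j^tv_{t,e}\|^2$ over $t\in U$ and pairs $e\in\pi_t$ containing $j$. Set $\mu_j=0$ if there are none. Since no pair is repeated, (7) gives

$$\sum_j\mu_j\le5R,\qquad\sum_{t\in U}\sum_{e}\|P_e^tv_{t,e}\|^2\le25R^2. \tag{8}$$

At most $T/16$ modes have $\mu_j>80R/T$. Call a pair *light* if it contains none of them. Since loads are at most two, the other pairs have total weight at most $T/8$. As $|U|\ge T/4$,

$$\sum_{t\in U}\ \sum_{e\text{ light}}\ell_{t,e}\ge\gamma T/8=1250R^2. \tag{9}$$

Now fix $t\in U$ and $e=\{i,j\}\in\pi_t$, and drop these indices. Let $Q_i$ project onto $x_i^\perp$, so that $\sqrt\ell=\|Q_iQ_jv\|$ and $\|Q_i(I-P_i)\|_{\rm op}=\theta_i$. Expanding $v$ by $I=P_i+(I-P_i)$ in both modes gives

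$$\sqrt\ell\le\|P_iP_jv\|+\theta_i\|P_jv\|+\theta_j\|P_iv\|+\theta_i\theta_j\|v\|_{\rm op}.$$

Also $\|P_jv\|\ge\|(I-Q_i)P_jv\|=\theta_j\|v\|_{\rm op}$, so the last term is at most the second. For a light pair, it follows that

$$\ell\le3\|P_iP_jv\|^2+12\,(\theta_i^2+\theta_j^2)\,\frac{80R}{T}.$$

By (5) and (8), the left side of (9) is at most $75R^2+960R^2<1250R^2$. This is a contradiction. □

**Proof of Theorem 1:** For $M<32$, choose $C$ so that $\varepsilon_M\ge1$. Otherwise, normalize $\mathcal Y$ and apply Lemma 3 repeatedly until at most $M$ modes remain. The orders $K_l$ at which it is applied exceed $M$ and satisfy $K_{l+1}\le3K_l/4$. The total increase of the squared norm is at most

$$C\sum_l(\log K_l)^6/K_l=O\big((\log M)^6/M\big).\qquad\square$$

### B.2 The Lower Bounds

Both parts of Theorem 3 come from one construction.

**Lemma 4** *For every sufficiently large $h=2^b$, there are tensors $\mathcal X^\circ,\mathcal Y^\circ$ with at most $2h$ modes, of which $h$ are called labels, such that $\|\mathcal Y^\circ\|=1$ and the following hold.*

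*(a) If two labels share a block of $\pi$, then $\|\mathcal Y^\circ_\pi\|_{\rm op}-\|\mathcal Y^\circ\|_{\rm op}\ge g_hh^{-1/2}$.*

*(b) We have $\|\mathcal X^\circ_\pi\|_*\le1$ whenever $|\pi|\le h/2$, and $\mathcal X^\circ$ has distance at least $g_hh^{-1/2}$ from the nuclear unit ball.*

*Proof* We first work over $\mathbb C$. Index the labels by $\{0,1\}^b$, and put

$$p=\Big\lceil\sqrt{\log h/\log\log h}\Big\rceil,\qquad n=\lceil h^{8/p}\rceil,\qquad\kappa=(2/3)^{3/2}p^{-p/2},\qquad\delta=n/h .$$

The numbers $b,n,2^p,\kappa^{-1}$ are all $\exp(O(\sqrt{\log h\log\log h}))$. For large $h$, we have $p\ge3$ and $\delta\le\kappa^2/(16b)$.

For each label $m$, choose an orthonormal basis $(u_{m,l})_{l\le n}$ of $\mathbb C^n$, such that vectors from different bases have inner product at most $n^{-1/4}$ in modulus. Independent Haar bases work by a union bound, since a given pair of vectors fails with probability $(1-n^{-1/2})^{n-1}$. The Gram matrix of the tensors $u_{m,l}^{\otimes p}$ then has norm at most $1+hn^{1-p/4}\le1+\delta$.

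*Building blocks.* We use $p+4$ auxiliary modes, each equal to the orthogonal sum $\mathbb Cz\oplus\mathbb C^h\oplus\mathbb C^n$. Here $z$ is a unit vector, and $\mathbb C^h$ has an orthonormal basis $(\phi_k)$ indexed by the labels. For $u\perp z$, let

$$W_q(u)=\sum_{i=1}^qz^{\otimes(i-1)}\otimes u\otimes z^{\otimes(q-i)},\qquad\Phi_q(u)=\big(\sqrt{1-1/q}\,z+u/\sqrt q\big)^{\otimes q}.$$

By Banach's theorem [2,5], the spectral norm of a symmetric tensor is attained at an atom $x^{\otimes q}$. For unit $u$, this gives

$$\|W_q(u)\|_{\rm op}=\langle\Phi_q(u),W_q(u)\rangle=w_q:=\sqrt q\,(1-1/q)^{(q-1)/2}.$$

The tensor $\mathcal D=\sum_l\bar u_l\otimes W_p(u_l)$ is the same for every orthonormal basis $(u_l)$ of $\mathbb C^n$, and $\|\mathcal D\|_{\rm op}=w_p$. Define

$$\mathcal F_k=\frac{W_3(\phi_k)\otimes\mathcal D}{w_3w_p},\qquad\mathcal G_m=z^{\otimes3}\otimes\sum_l\bar u_{m,l}\otimes u_{m,l}^{\otimes p}.$$

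Both have squared Frobenius norm at most $8n$. For every unit coefficient vector $c$,

$$\Big\|\sum_kc_k\mathcal F_k\Big\|_{\rm op}=1,\qquad\Big\|\sum_mc_m\mathcal G_m\Big\|_{\rm op}\le\sqrt{1+\delta}. \tag{10}$$

The equality follows from linearity of $W_3$. For the inequality, contract the first four modes with unit vectors. The result is a combination of the $u_{m,l}^{\otimes p}$ whose coefficient vector has norm at most one, so the Gram bound applies.

*Part (a).* Each label mode is $\mathbb C^2$. Let $E_k$ be the product tensor with the second standard basis vector in label $k$ and the first in all other labels. Add two selector modes $\mathbb C^b$ with standard basis $(s_\beta)$, and put

$$\mathcal Y=\sum_{\beta=1}^bs_\beta\otimes s_\beta\otimes\Big(\sum_{k:\,k_\beta=0}E_k\otimes\mathcal F_k+\sum_{m:\,m_\beta=1}E_m\otimes\mathcal G_m\Big).$$

Then $\|\mathcal Y\|^2\le8bhn$. By Cauchy–Schwarz, $\|\mathcal Y\|_{\rm op}$ is at most the largest spectral norm of the $b$ tensors in parentheses.

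Contract one of these tensors with an atom on the auxiliary modes, obtaining $\sum_ky_kE_k$. Unfold the result by separating the labels according to bit $\beta$. This matrix has singular values $\|(y_k)_{k_\beta=0}\|$ and $\|(y_m)_{m_\beta=1}\|$. By (10),

$$\|\mathcal Y\|_{\rm op}\le\sqrt{1+\delta}. \tag{11}$$

Suppose that labels $k\ne m$ share a block. After exchanging their names if necessary, some bit has $k_\beta=0$ and $m_\beta=1$. For $|\omega|=|\zeta|=1$ and $l\le n$, consider the atom

$$A=\Phi_3(\omega\phi_k)\otimes\bar u_{m,l}\otimes\Phi_p(\zeta u_{m,l}).$$

At $\omega=\zeta=1$, we have $\langle A,\mathcal F_k\rangle=1$ and $\langle A,\mathcal G_m\rangle=\kappa$. Testing against the $\pi$-atom

$$s_\beta\otimes s_\beta\otimes\frac{E_k+\kappa E_m}{\sqrt{1+\kappa^2}}\otimes A$$

gives $\|\mathcal Y_\pi\|_{\rm op}\ge\sqrt{1+\kappa^2}$. By (11), the increase is at least $\kappa^2/4$. So $\mathcal Y^\circ=\mathcal Y/\|\mathcal Y\|$ satisfies (a).

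*Part (b).* Let $\omega,\zeta,l$ be independent and uniform. Extracting Fourier coefficients gives

$$\widetilde{\mathcal F}_k:=\mathbb E[\bar\omega\bar\zeta A]=\mathcal F_k/\|\mathcal F_k\|^2,\qquad\widetilde{\mathcal G}_m:=\mathbb E[\bar\zeta^pA]=\kappa\,\mathcal G_m/n .$$

The first average does not depend on $m$, and the second does not depend on $k$. Define

$$\mathcal X=\sum_{\beta=1}^bs_\beta\otimes s_\beta\otimes\Big(\sum_{k:\,k_\beta=0}E_k\otimes\widetilde{\mathcal F}_k+\frac\kappa2\sum_{m:\,m_\beta=1}E_m\otimes\widetilde{\mathcal G}_m\Big).$$

Each term of the first kind has nuclear norm at most $1$, and each term of the second kind at most $\kappa^2/2$. These bounds add up to

$$V=\frac{bh}2\Big(1+\frac{\kappa^2}2\Big)=\langle\mathcal Y,\mathcal X\rangle .$$

The atom $A$ contains only nonnegative powers of $\zeta$, so $\mathbb E[\bar\omega^2\zeta^{p-2}A]=0$. Therefore

$$E_k\otimes\widetilde{\mathcal F}_k+\frac\kappa2E_m\otimes\widetilde{\mathcal G}_m=\mathbb E\Big[\big(E_k+\kappa\,\mathrm{Re}(\omega\zeta^{1-p})E_m\big)\otimes\bar\omega\bar\zeta A\Big].$$

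If $k$ and $m$ share a block, the right side has reshaped nuclear norm at most $\sqrt{1+\kappa^2/2}\le1+\kappa^2/4$. This saves $\kappa^2/4$ over the separate bounds.

A partition with at most $h/2$ blocks has at least $h/4$ disjoint pairs of labels that share a block. Using one differing bit for each pair, we obtain

$$\|\mathcal X_\pi\|_*\le t:=V-h\kappa^2/16\le bh .$$

On the other hand, if $\|\mathcal X'\|_*\le t$, then (11) gives

$$\mathrm{Re}\langle\mathcal Y,\mathcal X-\mathcal X'\rangle\ge V-t(1+\delta/2)\ge h\kappa^2/32 .$$

Hence $\mathcal X^\circ=\mathcal X/t$ has distance at least $\kappa^2/(32b\sqrt{8bhn})$ from the nuclear unit ball. This proves (b).

*Real tensors.* Take the label and selector modes to be real. Regard each of the $f=p+4$ auxiliary modes as a real space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Let $J$ be the natural real-linear map from the real tensor product to the complex one. On the auxiliary modes, its adjoint is

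$$J^\top(x_1\otimes\cdots\otimes x_f)=\sum_{\omega_2,\dots,\omega_f\in\{1,\mathrm i\}}(\bar\omega_2\cdots\bar\omega_fx_1)\otimes_{\mathbb R}\omega_2x_2\otimes_{\mathbb R}\cdots\otimes_{\mathbb R}\omega_fx_f ,$$

as follows from $\sum_{\omega\in\{1,\mathrm i\}}\omega\,\mathrm{Re}(\bar\omega c)=c$. In particular, $JJ^\top=2^{f-1}I$.

Replace $\mathcal Y$ by $J^\top\mathcal Y$ and $\mathcal X$ by $2^{1-f}J^\top\mathcal X$. Their inner product is still $V$, and (11) persists because $J$ maps atoms to atoms.

Every $\pi$-atom used above has real label and selector factors, and is a full product on the auxiliary modes. It is thus the image under $J$ of a real $\pi$-atom, and $2^{1-f}J^\top$ maps it to an average of real $\pi$-atoms. So both estimates of reshaped norms persist. The norm $\|\mathcal Y\|$ grows by the factor $2^{(f-1)/2}$, which is absorbed into $g_h$. □

**Proof of Theorem 3:** (a) Apply Lemma 4(b) with $2M\le h<4M$, and use Theorem 2(a).

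(b) Choose a power of two with $2\sqrt M+1\le h\le6\sqrt M$. Pad $\mathcal Y^\circ$ with unit vector factors to $2M$ modes, embed all modes in a common dimension, and permute the modes uniformly at random.

Fix a partition with at most $M$ blocks. By Maclaurin's inequality, at most $2^h\binom Mh$ sets of $h$ modes lie in distinct blocks. The labels therefore lie in distinct blocks with probability at most

$$\frac{2^h\binom Mh}{\binom{2M}h}=\prod_{l=0}^{h-1}\frac{2M-2l}{2M-l}\le\exp\Big(-\frac{h(h-1)}{4M}\Big)<\frac12 .$$

Average over the given distribution of partitions. For some fixed permutation, two labels share a block with probability at least $1/2$. Lemma 4(a) completes the proof. □

### B.3 The CP Rank

Call a family of nonzero tensors *minimal* if it sums to zero and no nonempty proper subfamily does. We use the following consequence of the splitting theorem [8, Corollary 10].

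**Lemma 5** (Lovitz and Petrov) *If a minimal family consists of $n$ rank-one tensors, and its factors in mode $j$ span a space of dimension $d_j$, then $\sum_j(d_j-1)\le n-2$.*

**Proof of Theorem 4:** Merge pairs of modes for as long as the rank stays $r$. We must show that the final order $K$ is at most $2r-2$. Fix a decomposition $\mathscr D$ with $r$ terms. Any $s$ of its terms have a sum of rank $s$.

For $S\subseteq\mathscr D$, let $V(S)$ be the set of modes in which the factors of $S$ are not all parallel. Merging a mode outside $V(S)$ with another mode does not change the rank of the sum of $S$.

For a pair $e$ of modes, take a shortest decomposition with $e$ merged. It has fewer than $r$ terms. Split $\mathscr D$, together with the negatives of these terms, into minimal families. One of them consists of a set $S_e\subseteq\mathscr D$ and the negatives of a set $S_e'$ of new terms, where $|S_e'|<|S_e|$. The set $S_e'$ is a shortest merged decomposition of the sum of $S_e$. In particular, $e\subseteq V(S_e)$.

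We claim that, if $A\subseteq\mathscr D$ meets $S_e$ and $u=|S_e\setminus A|$, then

$$|V(A\cup S_e)|\le|V(A)|+2u. \tag{12}$$

Put $V=V(A)\cup e$ if $e$ meets $V(A)$, and $V=V(A)$ otherwise. The sum of $S_e\cap A$ has the form $\mathcal Z\otimes z$, where $\mathcal Z\in H_V$ and $z$ has rank one. Let $r_0$ be its rank with $e$ merged.

Regard $V$ as a single mode, of dimension one if $V$ is empty. Also regard $e$ as a single mode if it lies outside $V$. Then $\mathcal Z\otimes z$, the terms of $S_e\setminus A$, and the negatives of $S_e'$ form a minimal family of $1+u+|S_e'|$ rank-one tensors.

Contracting the modes outside $V$ shows that $\mathcal Z$ lies in the span of the $V$-factors of the other members. This span therefore has dimension at least $r_0$. By Lemma 5, the number $m$ of other modes with nonparallel factors satisfies

$$m\le u+|S_e'|-r_0 .$$

If $e\subseteq V(A)$, then $|S_e'|\le r_0+u$, so $V(A)$ gains at most $m\le2u$ modes. Otherwise $r_0=|S_e\cap A|$ and $|S_e'|\le r_0+u-1$, so it gains at most $m+1\le2u$ modes. This proves (12).

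Grow each connected component $A$ of the hypergraph $\{S_e\}$ from a single term. By (12), $|V(A)|\le2|A|-2$. Every mode belongs to some $V(S_e)$, so summing over the components gives $K\le2r-2$.

For the lower bound, take independent vectors $z,u$. The tensor $W_r(u)+c\,z^{\otimes r}$ has rank at least $r$ for every scalar $c$. Indeed, in any decomposition some term has a first factor not parallel to $z$. Contract the first mode with a functional that kills this factor and equals one on $z$. This removes a term and leaves $W_{r-1}(u)+c'z^{\otimes(r-1)}$, so the claim follows by induction.

Thus $W_r(u)$ has rank $r$. Grouping its terms by blocks shows that every reshaping with $M$ modes has rank at most $M$. □
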